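# What Can Wide Networks Not Learn to Reason About?

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Sets and Graph Neural Networks (GNNs) have the same symmetry and the same expressive power, yet in experiments only GNNs learn many relational tasks. The theory of algorithmic alignment predicts this failure but does not prove it. We prove it for networks of arbitrary width, depth and activation function. Our main theorem shows that a sum-pooling network trained from Gaussian initialization by SGD on $T$ examples extracts only $3T$ summary statistics and one pairwise sum from each pooling step. The theorem has a matching converse, and it turns communication lower bounds into lower bounds on training. We apply it to furthest-pair and shortest-path questions in dimension $d$. With polynomially many bits of precision, MLPs and Deep Sets need $2^{\Omega(d)}$ examples for both, and Relation Networks need as many for the second. An aligned GNN trained by SGD on $\mathrm{poly}(d)$ examples answers these questions on sets of every size.

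## 1 Introduction

Many reasoning tasks ask a question about a set of objects, such as which two are furthest apart or whether one can be reached from another. Architecture matters greatly on these tasks. In the experiments of Xu et al. (2020), Deep Sets learn summary statistics but fail to identify a furthest pair. One-iteration GNNs identify the pair but fail on shortest paths. All of these models are universal approximators.

Xu et al. explain the pattern by *algorithmic alignment*: a network needs many samples when one of its modules must imitate a loop over the objects. Their theorems cover only the positive half of this claim. Their Corollary 3.7 compares two upper bounds, and their Claim 4.1 excludes one particular decomposition of a pairwise function. *Does a misaligned network really need more samples, however large it is and whatever features it learns?*

Two standard tools do not settle this question. Lower bounds on the latent dimension say nothing once the network is wide enough. Arguments based on symmetries of the input do not distinguish Deep Sets from GNNs, which share those symmetries.

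Our approach uses the matrix that reads the pooled vector. It starts out Gaussian, and backpropagation touches it in only two directions per example. In all unexplored directions it remains noise, which transmits the length of a vector and nothing else. Thus *the number of training examples limits the usable width*.

The surviving length matters. It can encode any one pairwise statistic, so some tasks that require large width require no training at all. We account for it exactly, which leads to multiparty communication arguments. Table 1 lists the consequences.

| Task | Architecture, at any width | Examples needed |
|---|---|---|
| Furthest pair | MLP, Deep Sets | $n/3$ |
| Is there a path of length at most 2? | MLP, Deep Sets | $\tilde\Omega(n)$ |
| Is there a path of length at most $K$? ($K\ge4$) | Relation Networks | $\tilde\Omega(n^{1-1/K})$ |
| How many targets are within $2r$ steps? | $L$ rounds of $r$-ary pooling | $\tilde\Omega(n/L)$ |
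| Each of the above | Aligned GNN | at most $\mathrm{polylog}(n)$ |

*Table 1: Results for $\Theta(n)$ objects of dimension $O(\log n)$, with $O(\log n)$ bits of precision and fixed $r,K$.*

Width lower bounds for set networks are well developed (Wagstaff et al., 2019; Zweig & Bruna, 2022; Syed et al., 2026). Communication complexity has been used to bound network size by Loukas (2020), Sanford et al. (2023) and, for stacked Deep Sets, Bhattacharyya (2026). Sample lower bounds that hold at every width are known when a dense layer acts directly on the input (Ng, 2004; Li et al., 2021; Warmuth et al., 2021). The closest work is Mousavi-Hosseini et al. (2025), who treat dense first layers at regularized stationary points, and minimum-norm recurrent networks. In our setting the dense layer follows an arbitrary learned encoder, and training need not be regularized or converge. Positive results for GNNs on graph algorithms include Nerem et al. (2025), Wittig et al. (2026), Fetrat Qharabagh et al. (2026) and Dai et al. (2026). Our upper bound serves to complete the separation.

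To our knowledge, these are the first width-independent separations between SGD-trained pooling networks and message-passing networks. They need no complexity assumption and no gradient noise, and they hold for every choice of training data.

## 2 Preliminaries

A universe is a list $S=(X_1,\dots,X_N)$ of objects, and a task is a function $g(S)$. For $t\in[N]^r$, we write $X_t$ for the corresponding tuple of objects together with their indices.

**Pooling networks.** A pooling network with arity $r$ and $L$ rounds computes

$$z_\ell=\sum_{t\in[N]^r}\phi_\ell(X_t;a_1,\dots,a_{\ell-1}),\qquad a_\ell=W_\ell z_\ell\quad(\ell=1,\dots,L),\tag{2.1}$$

and outputs $\rho(a_1,\dots,a_L)$. The modules $\phi_\ell$ and $\rho$ are arbitrary measurable functions. The matrices $W_\ell$ have arbitrary finite dimensions.

**Deep Sets and MLPs.** Deep Sets (Zaheer et al., 2017) have $r=L=1$, with $W_1$ the first layer of the outer MLP. An MLP on the concatenated objects also has $r=L=1$: let $\phi_1$ place $X_s$ in block $s$.

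**Relation Networks and stacks.** Relation Networks (Santoro et al., 2017) have $r=2$ and $L=1$, as does the one-iteration GNN of Xu et al. General $r$ gives Janossy pooling (Murphy et al., 2019). General $L$ lets the network send each pooled result back to the objects.

**GNNs.** A GNN with several iterations forms a separate sum at every object and processes each sum nonlinearly. It is therefore not subject to the bottleneck in (2.1).

## 3 Theoretical Framework: Training Limits Usable Width

### 3.1 Formalization of the Training Budget

We restrict only how training treats the matrices $W_\ell$.

**Definition 3.1 (Budget).** Let $G_1,\dots,G_L$ have the shapes of $W_1,\dots,W_L$ and independent standard Gaussian entries, independent of all data and other randomness. A trainer with *budget* $T\ge1$ may adaptively compute, for each $\ell$, at most $T$ products $G_\ell z$ and at most $T$ products $G_\ell^\top\delta$. It has no other access to these matrices. It then chooses the modules $\phi_\ell,\rho$, scalars $\alpha_\ell$, and matrices $\Delta_\ell$ of rank at most $T$. The trained network has

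$$W_\ell=\alpha_\ell G_\ell+\Delta_\ell.$$

The trainer may know the task, design the modules by hand, choose a curriculum and use auxiliary labels.

**Proposition 3.2.** *The following procedures have budget $T$, for any loss and any data.*

**a) SGD.** *Initialize each $W_\ell$ with i.i.d. centered Gaussian entries of any variance, independently of the other parameters. Train it by mini-batch gradient descent with any step sizes, momentum and weight decay, processing $T$ examples in total. The other parameters may use any update rule based on their gradients.*

**b) Training to convergence.** *By any method and in any amount of time, find a stationary point of the empirical loss on $T$ examples plus $\frac\lambda2\sum_\ell\|W_\ell\|_F^2$, where $\lambda>0$.*

In (a), a repeated example is counted each time it is used. For one-pass SGD and in (b), $T$ is the sample size.

One real number can encode an entire universe, so some limit on precision is necessary. Ours is similar to that of Bhattacharyya (2026) and applies only at test time. Fix a test size $N$ and a finite set $\mathcal X$ of possible test objects.

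**Definition 3.3 (Precision).** Let $B_\ell$ be the largest norm of $\phi_\ell(\cdot\,;a_1,\dots,a_{\ell-1})$ on tuples from $\mathcal X$. A network *answers $S$ with $p$ bits* if it outputs $g(S)$ whenever each $z_\ell$, in turn, is replaced by a vector within distance $2^{-p}B_\ell$ of it.

For example, let $L=1$ and let the answer be an integer. If the output before rounding is $\Lambda$-Lipschitz in $z_1$ and has error below $1/4$, any $p\ge\log_2(4\Lambda B_1)$ suffices. Exponentially large weights are thus allowed when $p$ is polynomial.

### 3.2 A Small Budget Implies a Small Sketch

**Definition 3.4 (Sketch).** A *$(D,b)$-sketch* with arity $r$ runs for $L$ rounds. In each round, depending on its earlier observations, it chooses a $\mathbb Z^D$-valued function $u$ and an integer-valued function $\kappa$, and observes

$$\sum_{t\in[N]^r}u(X_t)\qquad\text{and}\qquad\sum_{t,t'\in[N]^r}\kappa(X_t,X_{t'}).\tag{3.1}$$

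Its output is a function of its observations. All entries of $u$ and $\kappa$ have absolute value below $2^{b-1}/N^{2r}$, so each coordinate of each partial sum fits in $b$ bits.

**Theorem 3.5 (Trained pooling networks are sketches).** *Consider a pooling network and a trainer with budget $T$. Let $p\ge0$ be an integer and*

$$b=2p+\lceil4r\log_2N+\log_2T\rceil+5.$$

*There is a distribution over $(3T,b)$-sketches, with the same arity and number of rounds, such that for every $S\in\mathcal X^N$,*

$$\mathbb P[\text{the sketch outputs }g(S)]\ \ge\ \mathbb P[\text{the trained network answers }S\text{ with }p\text{ bits}].$$

Width, module depth, learning rate and initialization scale do not appear. The theorem therefore covers both kernel and feature-learning regimes. We prove it in Appendix B. The next result shows that it loses little.

**Proposition 3.6 (Converse).** *Suppose a $(D,b)$-sketch computes $g$ on a subset of $\mathcal X^N$. Then some pooling network with the same arity and number of rounds, and budget $\max(D,1)$, answers all these universes with probability at least $0.99$, using*

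$$p=O\big(b+\log(D+1)+r\log(N|\mathcal X|)\big)$$

*bits.*

Up to this change in precision, sketches describe exactly what pooling networks can do within a given budget, with a factor of three between the two directions.

## 4 Proving What Neural Networks Cannot Reason About

We follow the first three task categories of Xu et al. An object $X=(x,c)$ has a location $x$ on the unit sphere of $\mathbb R^d$ and a color $c\in\{0,1\}^k$. Two objects are *linked* if they are far apart, in the sense that $\langle x,x'\rangle\le-1/2$. A universe is *admissible* if no two locations have inner product in $(-1/2,-1/4)$.

The *accuracy* of a pooling network is the probability, over training and the test universe, that it answers with $p$ bits.

### 4.1 Summary Statistics

Counting the objects with a given property takes a sketch with $D=1$. The framework therefore places no obstacle in the way of Deep Sets, in agreement with experiment.

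Counting linked pairs takes $D=0$, because $\kappa$ alone suffices. By Proposition 3.6, a suitably built wide Deep Set does this without training $W_1$. The same is true of collision detection, although that task requires nearly linear network size (Bhattacharyya, 2026). Hence neither pairwise structure nor a width lower bound implies a large budget. A hard task must defeat both sums in (3.1).

### 4.2 Relational Argmax

**Furthest pair.** Let $g_{\rm far}(S)$ be the bitwise OR of the colors of all objects that have a link. In our test universes there is exactly one link, which joins the furthest pair. One end has color zero, so the answer is the color of the other end.

**Theorem 4.1.** *There is a constant $C$ such that, for $n\ge4$ and $k\ge C(p+\log n)$, there is a distribution on admissible universes with $n+1$ objects and $d=O(\log n)$ with the following property. Every pooling network with $r=L=1$ and accuracy at least $1/2$ on $g_{\rm far}$ has budget $T\ge n/3$.*

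The pairwise sum is too short to carry the color. The remaining statistics must then store information about every object. Section 4.1 shows why some lower limit on $k$ is needed.

### 4.3 Dynamic Programming

**Shortest paths.** Let two color bits mark *sources* and *targets*. Let $g_{\rm count}(S)$ be the number of targets within $K$ links of a source, and let $g_{\rm path}=\mathbf 1[g_{\rm count}>0]$. Both can be computed by $K$ iterations of Bellman–Ford. Here even a one-bit answer is hard.

**Theorem 4.2 (One pooling step).** *Fix $r$ and $K\ge2r$. There is $c>0$ such that, for every large $K$-th power $n$, there is a distribution on admissible universes with $(K+1)n$ objects and $d=O(\log n)$ with the following property. If $p\le cn^{1/K}$, every pooling network with arity $r$, one round, and accuracy at least $2/3$ on $g_{\rm path}$ has*

$$T\ \ge\ \frac{c\,n^{1-(r-1)/K}}{p+\log n}.$$

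Repeated pooling does not remove the obstacle.

**Theorem 4.3 (Many pooling steps).** *Fix $r$ and $K\ge2r$. There is $c>0$ such that, for every large $n$, there is a distribution on admissible universes with $(K+1)n$ objects and $d=O(\log n)$ for which every pooling network with arity $r$ and $L$ rounds satisfies the following.*

**a)** *Accuracy at least $2/3$ on $g_{\rm count}$ requires $LT(p+\log n)\ge cn$.*

**b)** *Answering $g_{\rm path}$ with probability at least $2/3$ on each universe in the support requires $LT(p+\log n)\ge c\sqrt n$.*

These universes are described by $O(n)$ bits, which a sketch of dimension $O(n)$ can record. By Proposition 3.6, the bounds that are nearly linear in $n$ have the best possible exponent in this model.

### 4.4 Learning with an Aligned Network

We now show that SGD trains an aligned GNN on all three tasks. The GNN has one trainable module, a two-layer ReLU network $f$ on pairs of objects. Put

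$$\zeta=(x,x',\bar c,\bar c',1),\qquad \bar c=(2c-\mathbf 1)/\sqrt k,$$

and let $\zeta^*$ be $\zeta$ with the two objects exchanged. For the path tasks, omit the colors from $\zeta$. Each output of the module is

$$f(\zeta)=\frac1{\sqrt m}\sum_{i=1}^m w_i\,\varphi_{\omega_i}(\zeta),\qquad \varphi_\omega(\zeta)=\tfrac12\big(\langle\omega,\zeta\rangle_++\langle\omega,\zeta^*\rangle_+\big).$$

The $\omega_i$ are fixed standard Gaussian vectors, and $w$ is trained. The gate between objects $s$ and $t$ is $\theta_{st}=\mathrm{sigmoid}(\beta_Nf(X_s,X_t))$, where $\beta_2=1$ and $\beta_N=(K+4)\ln N$ for $N\ge3$.

For the furthest pair, take $K=1$, give $f$ one output per color bit, and return $\min\{1,\sum_{s<t}\theta_{st}\}$ coordinatewise. For the path tasks, compute

$$h_s^{(0)}=\mathbf 1[s\text{ is a source}],\qquad h_s^{(i)}=\min\Big\{1,\ h_s^{(0)}+\sum_{t\ne s}\theta_{st}h_t^{(i-1)}\Big\}.\tag{4.1}$$

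Return the sum of $h_s^{(K)}$ over the targets, capped at 1 for $g_{\rm path}$. Predictions are rounded to the nearest integer.

**Training.** We use universes with two objects. Their angle is uniform over the admissible angles, and their locations are uniform given the angle. For the path tasks, one object is only a source and the other is only a target. For the furthest pair, the colors are independent of the locations: $c$ is uniform, the Hamming distance from $c$ to $c'$ is uniform in $\{0,\dots,k\}$, and $c'$ is uniform at that distance.

Starting from $w=0$, we run one-pass SGD on the cross-entropy of the unrounded output, with weight decay $\lambda$ and step size $1/(\lambda i)$ at step $i$.

**Theorem 4.4 (The aligned GNN learns).** *Let $d\ge2$ and $\lambda=c_0(d+k)^{-6}$ for a small absolute constant $c_0$. There is a polynomial in $d,k,1/\delta$ such that, if the width and the number of examples exceed it, then with probability at least $1-\delta$ the trained GNN is correct on every admissible universe of every size.*

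The GNN also tolerates aggregation errors of size $N^{-O(K)}$, so its advantage does not come from extra precision. The two sides combine into a separation on a single distribution.

**Corollary 4.5 (Exponential separation).** *Fix $r$, let $K=2r$, and let $p$ and $L$ be polynomial in $d$. There is a distribution on universes with locations in $\mathbb R^d$ on which the GNN learns $g_{\rm count}$ to zero error from $\mathrm{poly}(d)$ i.i.d. examples, with probability $0.99$. Every pooling network with arity $r$ and $L$ rounds needs budget $2^{\Omega(d)}$ to reach accuracy $5/6$ on this distribution. The same holds for $g_{\rm path}$ when $L=1$, and for $g_{\rm far}$ when $r=L=1$, with a suitable $k=\mathrm{poly}(d)$.*

## 5 Conclusion

A trained pooling network can use only as many summary statistics as its training has paid for, together with one pairwise sum. This proves, in asymptotic form, the failures that algorithmic alignment predicts for Deep Sets on relational argmax and for one-iteration networks on shortest paths. For Deep Sets, the loop over $n$ objects costs nearly $n$ examples.

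The results have limits. The lower bounds do not cover max pooling or matrices shared across rounds. They cover non-Gaussian initialization of $W_\ell$, or Adam applied to $W_\ell$, only in the setting of Proposition 3.2(b). The upper bound learns the relation between objects, while the propagation rule is built in. The prediction that GNNs fail on subset sum remains open.

## A Proof of Proposition 3.2

On one example, the gradient with respect to $W_\ell$ is $\delta_\ell z_\ell^\top$, where $\delta_\ell$ is the total backpropagated gradient at $a_\ell$. Computing all gradients on that example uses $W_\ell$ only through $W_\ell z_\ell$ and $W_\ell^\top\delta_\ell$.

**a)** By induction, $W_\ell$ and its momentum buffer each equal a known multiple of $G_\ell$ plus a known matrix whose rows lie in the span of the pooled vectors seen so far. That span has dimension at most $T$. Each example therefore requires one product with $G_\ell$ and one with $G_\ell^\top$.

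**b)** Stationarity gives

$$\lambda W_\ell=-\frac1T\sum_{i=1}^T\delta_{\ell,i}z_{\ell,i}^\top,$$

so $W_\ell$ has rank at most $T$. This is the row-span argument used by Mousavi-Hosseini et al. (2025). The trainer runs the procedure with its own randomness, ignores $G_\ell$, and sets $\alpha_\ell=0$. ∎

## B Proof of Theorem 3.5

We first describe the matrices after training. We then construct a permitted perturbation of the network and show that a sketch simulates it exactly.

**Step 1: What training reveals.** This step uses the Gaussian conditioning technique of Bolthausen (2014) and Bayati & Montanari (2011), which Yang (2019) applied to wide networks.

Let $\mathcal F$ consist of everything the trainer sees: its data, its randomness and the products it computes. Let $P_\ell$ and $Q_\ell$ be the orthogonal projections onto the spans of its queries $z$ and $\delta$ to $G_\ell$. Write $P^\perp=I-P$. We claim that, given $\mathcal F$, the matrices $G_\ell$ are jointly distributed as

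$$\bar G_\ell+Q_\ell^\perp G'_\ell P_\ell^\perp,\qquad \bar G_\ell=G_\ell P_\ell+Q_\ell G_\ell P_\ell^\perp.\tag{B.1}$$

Here $\bar G_\ell$ is determined by $\mathcal F$, and the $G'_\ell$ are fresh independent standard Gaussian matrices.

To prove this, condition on the data and the trainer's randomness, and regard $(G_1,\dots,G_L)$ as one standard Gaussian vector. Each product reveals its projection onto a subspace determined by the earlier answers. Orthogonal components of a standard Gaussian are independent. By induction, the component orthogonal to all revealed subspaces remains standard Gaussian.

At the end, the unrevealed subspace is the direct sum of the spaces $\{H:HP_\ell=0,\ Q_\ell H=0\}$. The projection onto the $\ell$-th of these is $H\mapsto Q_\ell^\perp HP_\ell^\perp$. This proves (B.1).

Fix a round and drop the index $\ell$. Let $V$ be the span of the queries $z$, the answers $G^\top\delta$, and the rows of $\Delta$. Then $\dim V\le3T$, and $M=\alpha\bar G+\Delta$ vanishes on $V^\perp$. Moreover, $P^\perp$ maps $V$ into $V$ and is the identity on $V^\perp$. Hence, for $z^\parallel\in V$ and $z^\perp\in V^\perp$ chosen independently of $G'$,

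$$W(z^\parallel+z^\perp)\ \sim\ \mathcal N\Big(Mz^\parallel,\ \alpha^2\big(\|P^\perp z^\parallel\|^2+\|z^\perp\|^2\big)Q^\perp\Big).\tag{B.2}$$

This law depends on $z^\perp$ only through its norm.

**Step 2: Rounding.** Suppose the earlier vectors $a_1,\dots,a_{\ell-1}$ are given. They determine $\phi$ and $B$. If $B=0$, then $z=0$ and we take $u=\kappa=0$. Otherwise put

$$\epsilon=2^{-p}B,\qquad \eta_1=\frac{\epsilon}{2N^r\sqrt{3T}},\qquad \eta_2=\frac{\epsilon^2}{4N^{2r}}.$$

Let $\Pi$ project onto $V$, and identify $V$ with a coordinate subspace of $\mathbb R^{3T}$ through an orthonormal basis. Define

$$u(X_t)=\Big\lfloor\frac{\Pi\phi(X_t)}{\eta_1}\Big\rfloor,\qquad \kappa(X_t,X_{t'})=\Big\lfloor\frac{\langle\Pi^\perp\phi(X_t),\Pi^\perp\phi(X_{t'})\rangle}{\eta_2}\Big\rfloor.$$

The entries have absolute value at most $2^{p+3}N^r\sqrt T$ and $2^{2p+3}N^{2r}$, respectively. Both bounds are below $2^{b-1}/N^{2r}$.

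From the two sums (3.1), form

$$\hat z^\parallel=\eta_1\sum_t u(X_t),\qquad \nu=\Big(\max\Big\{0,\ \eta_2\sum_{t,t'}\kappa(X_t,X_{t'})\Big\}\Big)^{1/2}.$$

Then $\|\hat z^\parallel-\Pi z\|\le\epsilon/2$. The unrounded inner products sum to $\|\Pi^\perp z\|^2$, so

$$\|\Pi^\perp z\|^2-\epsilon^2/4\ \le\ \nu^2\ \le\ \|\Pi^\perp z\|^2.$$

It follows that $0\le\|\Pi^\perp z\|-\nu\le\epsilon/2$. Let $\hat z^\perp$ be the nonnegative multiple of $\Pi^\perp z$ with norm $\nu$. The vector $\hat z=\hat z^\parallel+\hat z^\perp$ is within $\epsilon$ of $z$.

The *rounded run* replaces $z_\ell$ by $\hat z_\ell$ in every round. If the network answers $S$ with $p$ bits, its rounded run outputs $g(S)$.

**Step 3: Simulation.** Draw $\mathcal F$ and independent standard Gaussian vectors $\xi_1,\dots,\xi_L$, without reference to $S$. In round $\ell$, use the functions $u,\kappa$ from Step 2 and set

$$a_\ell=M\hat z^\parallel+|\alpha|\big(\|P^\perp\hat z^\parallel\|^2+\nu^2\big)^{1/2}Q^\perp\xi_\ell.$$

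Finally output $\rho(a_1,\dots,a_L)$. For fixed $\mathcal F$ and $\xi_1,\dots,\xi_L$, this is a $(3T,b)$-sketch.

In the rounded run, $\hat z_\ell$ is a function of $\mathcal F$, $S$ and $a_1,\dots,a_{\ell-1}$, all of which are independent of $G'_\ell$. By (B.2), the conditional law of $a_\ell$ given these quantities is the same in the rounded run and in the sketch. By induction, their outputs have the same law. ∎

## C Proof of Proposition 3.6

It suffices to recover the two sums of one round from $a_\ell$, since the later modules can then follow the sketch.

Let $\mathcal T$ be the set of indexed tuples, so $|\mathcal T|\le(N|\mathcal X|)^r$. Symmetrize $\kappa$, which does not change its sum, and put $\mu=2^b|\mathcal T|$. The matrix $\kappa+\mu I$ is diagonally dominant with positive diagonal. It is therefore the Gram matrix of some vectors $\psi(X_t)$.

Take $\phi=(u,\psi)$. The first $D$ coordinates of $z$ are $U=\sum_tu(X_t)$. The indexed tuples of a universe are distinct, so

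$$\|z\|^2=\|U\|^2+\sum_{t,t'}\kappa(X_t,X_{t'})+\mu N^r.$$

If the sketch ignores indices and the objects are distinct, the same construction works without indices.

Let $W=G+\gamma E$, where $E$ copies the first $D$ input coordinates to the first $D$ output coordinates and is zero elsewhere. This needs no queries, and $E$ has rank $D$. Let $\gamma$ and the number of rows tend to infinity. The first $D$ entries of $W\hat z/\gamma$ converge to those of $\hat z$, and the mean square of the remaining entries of $W\hat z$ converges to $\|\hat z\|^2$. Both limits hold in probability, uniformly over bounded $\hat z$, because the input dimension is fixed.

Thus, with probability at least $1-0.01/L$, rounding recovers both integer sums whenever $\|\hat z-z\|\le1/(16N^rB)$. Since $1\le B^2\le D4^b+2\mu$, the stated precision suffices. ∎

## D Proof of Theorem 4.1

Choose unit vectors $v_0,\dots,v_n$ in dimension $O(\log n)$ with $|\langle v_i,v_j\rangle|\le1/4$ for $i\ne j$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

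Draw independent uniform colors $c_1,\dots,c_n$ and an independent uniform $I\in[n]$. The universe consists of $(v_i,c_i)$ for $i\in[n]$, followed by $(-v_I,0)$. It is admissible, it has one link, and its answer is $c_I$.

Suppose $T<n/3$. Then $b=O(p+\log n)$, and we choose $C$ so that $k\ge4(b+1)$. By Theorem 3.5 and averaging, some fixed sketch is correct with probability at least $1/2$.

Let $Z$ be the sum of its function $u$ over the first $n$ objects, and let $Z'$ be its pairwise sum. They take at most $3Tb$ and $b$ bits. The output is determined by $(I,Z,Z')$. Since $Z$ depends only on the colors,

$$H(c_I\mid I,Z,Z')\ \ge\ \frac1n\sum_{i=1}^nH(c_i\mid Z)-b\ \ge\ k-\frac{3Tb}n-b\ >\ k-2b\ \ge\ \frac k2+2.$$

Fano's inequality bounds the left side by $1+k/2$, a contradiction. ∎

## E Proof of Theorem 4.2

**Encoding a matrix as a universe.** Use the vectors $v_i$ of Appendix D. For $j=0,\dots,K$, let $\pi_j=(e_j-e_{j+1})/\sqrt2$, where $e_0,\dots,e_{K+1}$ are orthonormal.

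Given $A\in\{0,1\}^{n\times(K+1)}$, with columns numbered $0,\dots,K$, create one object for each entry:

- If $A_{ij}=1$, place it at $\pi_j\otimes v_i$. Mark it as a source if $j=0$ and as a target if $j=K$.
- If $A_{ij}=0$, place it at $\pi_0\otimes v_0$ with no mark.

Two ones in the same row and consecutive columns give inner product $-1/2$. All other inner products are at least $-1/4$. The universe is therefore admissible, and

$$g_{\rm count}=\sum_{i=1}^n\prod_{j=0}^KA_{ij}.\tag{E.1}$$

**The distribution.** We split an address among the columns, as in lower bounds for simultaneous messages (Babai et al., 2003). Write $n=q^K$ and index the rows by $i\in[q]^K$. Let column 0 be a uniform string $Y\in\{0,1\}^n$. Independently draw a uniform $I\in[q]^K$, and set $A_{ij}=\mathbf 1[i_j=I_j]$ for $j\ge1$. By (E.1), the answer is $Y_I$.

**The bound.** We may assume $T\le n$, so $b=O(p+\log n)$. By Theorem 3.5, some fixed sketch is correct with probability at least $2/3$.

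Terms of (3.1) that involve no object from column 0 depend only on $I$. Group the other terms by the set $J\subseteq[K]$ of further columns they involve. For $u$ we have $|J|\le r-1$, and for $\kappa$ we have $|J|\le2r-1$. The sum of a group depends only on $Y$ and $(I_j)_{j\in J}$.

List these sums for every $J$ and every value of $(I_j)_{j\in J}$. The list $Z$ depends only on $Y$, and its length in bits is at most

$$R=3Tb\,(Kq+1)^{r-1}+b\,(Kq+1)^{2r-1}.$$

The pair $(Z,I)$ determines the output. With $H_2$ the binary entropy, Fano's inequality gives

$$H_2(1/3)\ \ge\ H(Y_I\mid Z,I)\ \ge\ 1-R/n,$$

so $R\ge n/13$. Since $2r-1\le K-1$, the second term of $R$ is $O(bn/q)$. This is at most $n/26$ when $p\le cq$, $c$ is small and $n$ is large. The first term is then at least $n/26$, which proves the theorem. ∎

## F Proof of Theorem 4.3

Use the encoding of Appendix E with $A$ uniform. We may assume $T\le n$, so $b=O(p+\log n)$.

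Consider $K+1$ players who write on a shared board, where player $j$ sees every column of $A$ except column $j$. Each term of (3.1) involves at most $2r\le K$ columns, so some player can evaluate it. This observation is due to Håstad & Goldmann (1991). Assign each term to such a player, and have the players announce their partial sums in every round. They simulate a sketch with

$$R\le L(K+1)(3T+1)b$$

bits of communication.

**a)** We use the discrepancy bound of Babai, Nisan & Szegedy (1992). If $\chi=\prod_{j=0}^K\chi_j$, where each $\chi_j(A)\in\{0,1\}$ does not depend on column $j$, then

$$\Big|\mathbb E\Big[\chi(A)\,(-1)^{\sum_i\prod_jA_{ij}}\Big]\Big|\ \le\ (1-2^{-K})^{n/2^K}\ \le\ e^{-n/4^K}.$$

By Theorem 3.5, some fixed sketch computes (E.1), and hence its parity, with probability at least $2/3$. The indicator of each of the at most $2^R$ transcripts has the form $\chi$. Summing over transcripts gives $1/3\le2^Re^{-n/4^K}$, so $R=\Omega(n)$.

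**b)** By (E.1), $g_{\rm path}$ is the complement of set disjointness. Theorem 3.5 gives a public-coin protocol for it with error at most $1/3$ on every input. Sherstov (2014) proves that any such protocol with $K+1$ players communicates $\Omega\big(\sqrt n/(2^{K+1}(K+1))\big)$ bits. ∎

## G Proof of Theorem 4.4

On a training universe the unrounded output is $\mathrm{sigmoid}(f(\zeta))$. Each output coordinate is therefore trained separately on the loss $\Psi(yf(\zeta))$, where $y\in\{\pm1\}$ is its label and $\Psi(v)=\ln(1+e^{-v})$.

We show that after training, $yf(\zeta)\ge1$ on *every* admissible pair. We treat color bit $j$ of the furthest-pair task. For the path tasks, delete the colors and the last term of (G.1).

**Step 1: A module with a margin.** For $a\in L^2$ of the Gaussian measure, let $f_a(\zeta)=\mathbb E_\omega[a(\omega)\varphi_\omega(\zeta)]$. The polynomial

$$f^\star=-8\langle x,x'\rangle-3-6(1-c_j)(1-c'_j)\tag{G.1}$$

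is symmetric in the two objects and satisfies $yf^\star\ge1$ on admissible pairs. It is a combination of monomials $\zeta_i$ and $\zeta_i\zeta_{i'}$ with $i\ne i'$, and its coefficients have total absolute value $O(d+k)$.

Gaussian integration by parts gives

$$\mathbb E[\omega_i\langle\omega,\zeta\rangle_+]=\frac{\zeta_i}2,\qquad \mathbb E[\omega_i\omega_{i'}\langle\omega,\zeta\rangle_+]=\frac{\zeta_i\zeta_{i'}}{\sqrt{2\pi}\,\|\zeta\|}.$$

The norm $\|\zeta\|\le\sqrt5$ is the same for all pairs. Hence $f^\star=f_{a^\star}$ with $\|a^\star\|\le\Gamma$, where $1\le\Gamma=O(d+k)$.

**Step 2: Infinite width.** Let $a_\lambda$ be the unique minimizer of

$$\mathbb E\,\Psi(yf_a)+\frac\lambda2\|a\|^2,$$

and write $f_\lambda=f_{a_\lambda}$. Put $\Lambda=2\Gamma\ln(1/\lambda)$. Comparison with $\ln(1/\lambda)\,a^\star$ shows that the minimum is at most $\lambda\Lambda^2/2$. Thus

$$\mathbb E\,\Psi(yf_\lambda)\le\lambda\Lambda^2/2,\qquad\|a_\lambda\|\le\Lambda.$$

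By Cauchy–Schwarz, $f_\lambda$ is $\Lambda$-Lipschitz in $\zeta$.

The problem is invariant under a common orthogonal map of $x,x'$. It is also invariant under a common signed permutation of the coordinates of $\bar c,\bar c'$ other than $j$. By uniqueness, $f_\lambda$ depends only on the angle, the bits $c_j,c'_j$, and the Hamming distance between the colors.

Each feasible value of the three color quantities has probability at least $1/(4k^2)$. The admissible angles form two intervals, each longer than 1, on which the density is at least $1/\pi$.

Suppose $yf_\lambda<2$ at some admissible pair. Changing the angle by at most $1/\Lambda$ within its interval preserves the label and keeps $yf_\lambda\le3$. Therefore

$$\frac{\Psi(3)}{4\pi k^2\Lambda}\le\frac{\lambda\Lambda^2}2.$$

This is false for $\lambda=c_0(d+k)^{-6}$ with $c_0$ small. So $yf_\lambda\ge2$ on all admissible pairs.

**Step 3: Finite width and SGD.** Stationarity gives

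$$a_\lambda(\omega)=-\lambda^{-1}\,\mathbb E\big[y\Psi'(yf_\lambda)\varphi_\omega\big],\tag{G.2}$$

so $|a_\lambda(\omega)|\le\sqrt5\|\omega\|/\lambda$. Define

$$\Phi(\zeta)=\frac{(\varphi_{\omega_i}(\zeta))_i}{\sqrt m},\qquad w^\circ=\frac{(a_\lambda(\omega_i))_i}{\sqrt m},\qquad f^\circ=\langle w^\circ,\Phi\rangle.$$

Let $R=\sup_\zeta\|\Phi(\zeta)\|$ and $\epsilon=\sup_\zeta|f^\circ-f_\lambda|$. Then $\mathbb ER^2=O(d+k)$. Symmetrization and the contraction inequality give

$$\mathbb E\epsilon\ \le\ 4\sqrt5\,\Big(\frac{\mathbb E[a_\lambda(\omega)^2\|\omega\|^2]}{m}\Big)^{1/2}=O\Big(\frac{d+k}{\lambda\sqrt m}\Big).$$

Condition on the $\omega_i$. By (G.2), the gradient at $w^\circ$ of the regularized finite-width population loss is

$$\mathbb E\big[y\big(\Psi'(yf^\circ)-\Psi'(yf_\lambda)\big)\Phi\big].$$

Its norm is at most $R\epsilon/4$. By strong convexity, the minimizer $w^\star$ of that loss satisfies $\|w^\star-w^\circ\|\le R\epsilon/(4\lambda)$.

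By induction, the SGD iterates have norm at most $R/\lambda$, so the stochastic gradients have norm at most $2R$. Lemma 1 of Rakhlin et al. (2012) states that, for a $\lambda$-strongly convex objective with step sizes $1/(\lambda i)$ and gradient second moments at most $\sigma^2$, iterate $M$ satisfies $\mathbb E\|w_M-w^\star\|^2\le4\sigma^2/(\lambda^2M)$. We apply it with $\sigma=2R$.

The trained module $f$ satisfies

$$\sup_\zeta|f-f_\lambda|\ \le\ \epsilon+\frac{R^2\epsilon}{4\lambda}+R\,\|w_M-w^\star\|.$$

By Markov's inequality, the right side is at most 1 with probability at least $1-\delta/k$ once $m$ and $M$ exceed a polynomial in $d,k,1/\delta$. A union bound over the outputs gives $yf\ge1$ on all admissible pairs.

**Step 4: Universes of any size.** For $N=2$, the output depends on at most one gate per coordinate. Its error is at most $\mathrm{sigmoid}(-1)<0.27$.

For $N\ge3$, every gate is within $\eta=N^{-(K+4)}$ of its correct Boolean value. The furthest-pair output then has error at most $N^2\eta<1/4$.

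With exact gates, $h_s^{(i)}$ in (4.1) indicates whether $s$ is within $i$ links of a source. With the learned gates, the largest error $E_i$ at iteration $i$ satisfies $E_0=0$ and $E_i\le N(E_{i-1}+\eta)$. This remains true if each aggregation is perturbed by $\eta$. Hence $E_K\le2N^K\eta$, and the output error is at most $2N^{K+1}\eta+\eta<1/4$. Rounding gives the correct answer. ∎

## H Proof of Corollary 4.5

Choose $n=2^{\Theta(d)}$ so that the relevant hard distribution fits in $\mathbb R^d$. For the furthest pair, take $k=\lceil C(p+\log n)\rceil$. Mix the hard distribution equally with the two-object distribution of Section 4.4. We impose the precision requirement only on the hard component.

Train the GNN by SGD, skipping universes with more than two objects. A trainer for a pooling network may also skip or reweight examples. With high probability, $\mathrm{poly}(d)$ draws contain enough pairs for Theorem 4.4, which gives zero error on both components.

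A pooling network with accuracy $5/6$ on the mixture has accuracy at least $2/3$ on the hard component. Theorem 4.3(a), 4.2 or 4.1 then gives $T=2^{\Omega(d)}$. ∎
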